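# Transport Monte Carlo Doubles the Smoothness: Minimax Rates for Random Transport

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transport Monte Carlo sends a uniform random vector through $K$ location-scale maps, then selects one image using logistic weights and the posterior density. We ask how much accuracy is gained by consulting the density at the time of sampling. For $\alpha$-smooth posteriors on $\mathbb R^p$, a variational family or transport map stored in about $K$ bits has worst-case total variation error at least of order $K^{-\alpha/p}$. We show that Transport Monte Carlo more than doubles this exponent. Up to logarithmic factors, the minimax error of its transport plan is $K^{-2\alpha/p-1/2}$ and its minimax training loss is $K^{-4\alpha/p-1}$, for every $\alpha>0$. For $\alpha\ge2p$, the minimax error of its samples is $K^{-2\alpha/p-1}$. No non-adaptive linear Monte Carlo objective with the same storage and number of density evaluations has better exponents. Importance weighting with a trained proposal has a strictly worse loss exponent.

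## 1 Introduction

Many Bayesian computations replace the posterior by a fitted distribution that is easy to sample. Examples include variational families and transport maps (El Moselhy and Marzouk, 2012). Approximation rates for such maps are given by Zech and Marzouk (2020), Baptista et al. (2023) and Westermann and Zech (2023). These methods share a limit set by metric entropy (Kolmogorov and Tikhomirov, 1959): with $B$ bits, one cannot describe every $\alpha$-smooth density on $\mathbb R^p$ to an accuracy better than order $B^{-\alpha/p}$.

Another group of methods evaluates the posterior density at $K$ random candidates and selects one. For independent candidates this gives the importance-weighted bound of Burda et al. (2016), whose gap is of order $1/K$ (Domke and Sheldon, 2018). Domke and Sheldon (2019) extended the construction to stratified and quasi-Monte Carlo candidates, and Mattei and Frellsen (2022) showed that negative dependence reduces the gap. When the candidates are not fitted to the target, the benchmark is Bakhvalov's (1959) rate $K^{-\alpha/p-1/2}$ for randomized integration.

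The Transport Monte Carlo (TMC) of Duan (2019) belongs to both groups. It fits $K(3p+1)$ parameters and evaluates the density $K$ times per sample. Duan's Remark 1 argues that the evaluations make the maps easier to parameterize. His Theorems 2 and 3 concern convergence as $K\to\infty$ and give no rate. Argouarc'h et al. (2022) developed a closely related model. To our knowledge, the rate of the logistic parameterization used in practice has not been determined.

In this article, we determine it, with two main findings. (i) The gains from fitting and from evaluating multiply: each contributes a factor $K^{-\alpha/p}$. Random cancellation contributes a further $K^{-1/2}$ to the plan and, when $\alpha\ge2p$, a further $K^{-1}$ to the samples. (ii) Location-scale maps and logistic weights already attain the best exponents available to any rule of this kind with the same budget.

Section 2 defines the errors, Section 3 states the rates, and Section 4 compares TMC with other approximations. Section 5 discusses limitations. The proofs are in the supplementary materials.

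## 2 Transport Monte Carlo as a Randomized Quadrature

### 2.1 The Transport Plan and Its Errors

Let $\Pi$ be the posterior density and $Q=(0,1)^p$. The components of TMC are
$$
T_k(\beta)=s_k\odot\beta+m_k,\qquad w_k(\theta)=\frac{b_k\exp(a_k^{\rm T}\theta)}{\sum_{k'=1}^K b_{k'}\exp(a_{k'}^{\rm T}\theta)},\tag{1}
$$
with $s_k\in(0,\infty)^p$, $m_k,a_k\in\mathbb R^p$, and $b_k\ge0$ not all zero. Let $\Psi_K$ be the set of these parameter values. Define the *scores* and their sum by
$$
S_k(\beta)=w_k\{T_k(\beta)\}\,\Pi\{T_k(\beta)\}\prod_js_{k,j},\qquad \tilde\Pi(\beta)=\sum_kS_k(\beta).
$$
The score $S_k$ is the image of $w_k\Pi$ under $T_k^{-1}$, so $\tilde\Pi$ is a probability density on $\mathbb R^p$.

The sampler draws $\beta$ uniformly from $Q$ and returns $T_k(\beta)$ with probability $S_k(\beta)/\tilde\Pi(\beta)$. If all scores vanish, it returns a failure symbol. Write $\hat\Pi$ for the law of the output. We study
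$$
\mathrm{Loss}=-\int_Q\log\tilde\Pi,\qquad \mathrm{Err}_\beta=\int_Q(1-\tilde\Pi)_+,\qquad \mathrm{Err}_\theta=\mathrm{TV}(\hat\Pi,\Pi).\tag{2}
$$
The first is the Kullback–Leibler training objective, without the Dirichlet penalty. The second is the total variation distance between $\tilde\Pi$ and the uniform reference, as in Duan's Theorem 3. The third is the error of the samples.

### 2.2 General $K$-Point Rules

A *$K$-point rule* is a random collection of points $\theta_k\in\mathbb R^p$ and weights $W_k\ge0$, for $k\le K$, such that
$$
\mathbb E\sum_kW_kf(\theta_k)\le\int f\quad\text{for every measurable }f\ge0.
$$
We realize each rule as a function of a uniform $\beta\in Q$. Its scores are $S_k=W_k\Pi(\theta_k)$, and its sampler and errors are defined as above. By a change of variables, TMC is such a rule. For any rule, the Loss is the gap in the associated lower bound on the log evidence (Domke and Sheldon, 2019).

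Every rule satisfies
$$
\mathrm{Err}_\theta\le\mathrm{Err}_\beta\le(\mathrm{Loss}/2)^{1/2}.\tag{3}
$$
Indeed, given $\beta$, the probability of an output in a set $A$ is at most $\sum_kS_k1(\theta_k\in A)+(1-\tilde\Pi)_+$. This gives the first inequality. The second is Pinsker's, after placing the missing mass $1-\int_Q\tilde\Pi$ at an extra point.

We will also use that replacing scores $S_k$ by $S_k'$ changes the selection probabilities, in total variation, by at most
$$
\sum_k|S_k-S_k'|\Big/\sum_kS_k.\tag{4}
$$

## 3 Theoretic Study

We begin with the intuition, taking $p=1$ and $\Pi$ supported in $(0,1)$. Cut the interval into $K$ bins and stretch each bin onto $(0,1)$. This gives the Riemann sum
$$
\tilde\Pi(\beta)=\frac1K\sum_{k=0}^{K-1}\Pi\Big(\frac{k+\beta}K\Big)=1+O(K^{-\alpha}).
$$
The stretching also smooths the error: as a function of $\beta$, it is $K^{-\alpha}$ times an $\alpha$-smooth function of bounded norm. Another $K$ components can therefore cancel it to *relative* accuracy $K^{-\alpha}$. Independent offsets in the bins gain a factor $K^{-1/2}$. Finally, $\hat\Pi(\theta)/\Pi(\theta)$ averages $1_Q/\tilde\Pi$ over the points $T_k^{-1}(\theta)$. If about $K$ points contribute, this gains $K^{-1/2}$ again.

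To state the results, fix $p\ge1$ and $\alpha>0$, and put $d=\lceil\alpha\rceil$. The norm $\|\cdot\|_{C^\alpha}$ controls all derivatives of order less than $d$, and the $(\alpha-d+1)$-Hölder constants of those of order $d-1$. Let $\mathcal F$ be the class of densities on $\mathbb R^p$ with
$$
\|\Pi\|_{C^\alpha}\le M,\qquad \Pi(\theta)\le Me^{-\|\theta\|},
$$
where $M$ is fixed and sufficiently large in terms of $p$ and $\alpha$. Positive constants $c,C$ depend only on $p,\alpha,M$ and may change from line to line. A star denotes the minimax value of TMC; for example,
$$\mathrm{Loss}^*(K)=\sup_{\Pi\in\mathcal F}\inf_{\Psi_K}\mathrm{Loss}.$$

**Theorem 1.** *For every $\alpha>0$ and all large $K$,*
$$
c(\log K)^{-\alpha/p}\le K^{2\alpha/p+1/2}\,\mathrm{Err}_\beta^*(K)\le(\log K)^C,
$$
$$
c(\log K)^{-2\alpha/p}\le K^{4\alpha/p+1}\,\mathrm{Loss}^*(K)\le(\log K)^C.
$$

The samples can be more accurate than the best plan.

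**Theorem 2.** *If $\alpha\ge2p$, then for all large $K$,*
$$
c(\log K)^{-\alpha/p}\le K^{2\alpha/p+1}\,\mathrm{Err}_\theta^*(K)\le(\log K)^C.
$$
*The lower bound holds for every $\alpha>0$.*

The lower bounds allow parameters of unlimited size and precision.

## 4 Comparison with Other Variational Approximations

One might hope to improve these rates with more elaborate maps or weights. To compare arbitrary designs, we let training choose from a fixed family of $2^B$ rules.

**Theorem 3.** *(a) Let $K,B\ge1$ and $R=K(B+\log K)$. For any family of at most $2^B$ $K$-point rules, there is $\Pi\in\mathcal F$ for which every member has*
$$
\mathrm{Err}_\beta\ge cR^{-\alpha/p}K^{-1/2},\qquad \mathrm{Loss}\ge cR^{-2\alpha/p}K^{-1},\qquad \mathrm{Err}_\theta\ge cR^{-\alpha/p}K^{-1}.
$$

*(b) The upper bounds of Theorems 1 and 2 remain true when $\Psi_K$ is replaced by a suitable fixed subset of at most $2^B$ elements, where $B=K(\log K)^C$.*

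Independent candidates cannot attain the rate of Theorem 1.

**Corollary 1.** *Draw $\theta_1,\dots,\theta_K$ independently from a density $q$, and set $W_k=1/\{Kq(\theta_k)\}$. For any family of at most $2^B$ proposals, $B\ge1$, there is $\Pi\in\mathcal F$ for which every proposal has $\mathrm{Err}_\beta\ge cB^{-\alpha/p}K^{-1/2}$.*

The table summarizes the worst-case rates, omitting constants and logarithms. The first three rows are lower bounds.

| Method | Points | Bits | $\mathrm{Err}_\beta$ | Loss |
|---|---|---|---|---|
| Variational family or transport map | $1$ | $K$ | $K^{-\alpha/p}$ | $K^{-2\alpha/p}$ |
| Fixed randomized quadrature | $K$ | $1$ | $K^{-\alpha/p-1/2}$ | $K^{-2\alpha/p-1}$ |
| Importance weighting, trained proposal | $K$ | $K$ | $K^{-\alpha/p-1/2}$ | $K^{-2\alpha/p-1}$ |
| Transport Monte Carlo | $K$ | $K$ | $K^{-2\alpha/p-1/2}$ | $K^{-4\alpha/p-1}$ |

**Remark 1.** Very deep ReLU networks also double the smoothness exponent per parameter, by storing many bits in each weight (Yarotsky and Zhevnerchuk, 2020). Theorem 3(b) shows that TMC needs only polylogarithmically many bits per component.

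## 5 Discussion

The results quantify Duan's remark: fitting $K$ components and evaluating the density $K$ times resolves the posterior as finely as about $K^2$ ordinary parameters.

There are four limitations.

1. For $\alpha<2p$, we only place the exponent of $\mathrm{Err}_\theta^*$ between $2\alpha/p+1/2$ and $2\alpha/p+1$.
2. The dimension is fixed, and the powers of $\log K$ depend on it.
3. Theorem 3 does not cover adaptive candidates or other selection steps, such as rejection sampling.
4. We prove that good parameters exist, but not that gradient descent finds them.

On the last point, the construction for Theorem 2 has a large Loss, because most of $\tilde\Pi$ lies outside $Q$. We do not know whether a minimizer of the Loss can also attain the optimal sampling error.

# Supplementary Materials

## Preliminaries for the Upper Bounds

Let $n$ be a large integer, and set
$$h=1/n,\qquad L=\lceil\log n\rceil^2,\qquad \Lambda=h\mathbb Z^p\cap[-\tfrac12,\tfrac12)^p.$$
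Write $x\lesssim y$ for $x\le L^Cy$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over $\mathcal F$; an example is $e^{-cL}$. The sign $\doteq$ means equality up to a negligible term, in the supremum norm unless stated otherwise. Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density, and $\phi=\phi_1$.

It suffices to construct plans with $\lesssim n^p$ components that have, respectively,
$$\mathrm{Loss}\lesssim h^{4\alpha+p}\qquad\text{and}\qquad \mathrm{Err}_\theta\lesssim h^{2\alpha+p}.$$
We then take the largest $n$ allowed by $K$ and use (3).

Cut $\Pi$ off smoothly at radius $L$ and renormalize. The new density $\Pi'$ satisfies $\Pi\ge(1-\epsilon)\Pi'$ with $\epsilon$ negligible. Passing from $\Pi'$ back to $\Pi$ therefore increases the Loss negligibly. By (4), it also changes $\mathrm{Err}_\theta$ negligibly, since our plans will have $\tilde\Pi\ge n^{-C}$ on $Q$. The family (1) is invariant under location-scale changes of $\theta$. Moving a mode to the origin and rescaling, we may thus assume
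$$
\operatorname{supp}\Pi\subset[-\tfrac14,\tfrac14]^p,\qquad \Pi(0)\ge1,\qquad \|\Pi\|_{C^\alpha}\lesssim1.
$$

Call $\omega$ a *window* if it extends analytically to the strip $\max_j|\operatorname{Im}u_j|\le1$ and satisfies $|\omega(u)|\le Ce^{-\|\operatorname{Re}u\|}$ there. For example, $\phi$ is a window.

**Lemma 1.** *Let $\omega$ be a window, $l\in\mathbb R^p$, $n^{-2}\le\eta\le1$, and $f(\theta)=\omega\{(\theta-l)/(\eta L)\}\Pi(\theta)$. Then*
$$e(y)=\eta^p\sum_{j\in\mathbb Z^p}f\{\eta(j+y)\}-\int f$$
*has period one, mean zero, and $\|e\|_{C^\alpha}\lesssim\eta^{p+\alpha}$.*

*Proof.* Only the norm bound needs proof. Translate so that $l=0$, and write $\Pi=P+r$, where $P$ is the Taylor polynomial of degree $d-1$ at zero.

Shifting the contour by $L$ shows that the Fourier transform of $P(\eta u)\omega(u/L)$ at $k\in\mathbb Z^p\setminus\{0\}$ is $\lesssim e^{-L\|k\|_\infty}$ in modulus. By Poisson summation, the contribution of $P$ to $e$ is negligible in $C^\alpha$.

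On $j+[0,2]^p$, the function $r(\eta u)$ has $C^\alpha$ norm $\lesssim\eta^\alpha(1+\|j\|)^\alpha$. By Cauchy's estimates, $\omega(u/L)$ has $C^\alpha$ norm at most $Ce^{-\|j\|/L}$ there. Multiply and sum over $j$. ∎

The next lemma is the moment-matching argument of Ghosal and van der Vaart (2001).

**Lemma 2.** *Let $\nu\ge0$ be a measure of mass at most $C$, carried up to negligible mass by $J$ closed cubes of side $\tau$. There is $\nu'\ge0$ on these cubes, with $\lesssim J$ atoms, such that $\nu*\phi_\tau\doteq\nu'*\phi_\tau$ in $L^1$. If $\tau\ge n^{-C}$, this also holds uniformly.*

*Proof.* On each cube, Carathéodory's theorem matches all moments of degree less than $L$ with at most $L^p+1$ atoms. Expand the normal kernel in its location about the centre of the cube. In one dimension, $\|\phi^{(L)}\|_1\le\sqrt{L!}$ and $\|\phi^{(L)}\|_\infty\le\sqrt{(L+1)!}$. The remainder per unit mass is therefore at most $C^L/\sqrt{L!}$ in $L^1$, and at most $\tau^{-p}C^L/\sqrt{L!}$ uniformly. ∎

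**Lemma 3.** *Some mixture of $\lesssim1$ normal densities with diagonal covariances is within negligible $L^1$ distance of $1_Q$. Its means lie in $[0,1]^p$ and its standard deviations in $[2^{-L}/L,1]$.*

*Proof.* By taking products, assume $p=1$. Put
$$I_j=[2^{-j},1-2^{-j}],\qquad \sigma_j=2^{-j}/L,\qquad F_j=1_{I_j}*\phi_{\sigma_j}.$$
Then $F_1=0$, $F_L\doteq1_Q$ in $L^1$, and
$$
F_{j+1}-F_j=\nu_j*\phi_{\sigma_{j+1}},\qquad \nu_j=1_{I_{j+1}}-1_{I_j}*\phi_{\sqrt3\sigma_{j+1}}.
$$
The function $\nu_j$ is nonnegative on $\{x\in I_{j+1}:\min(x,1-x)\le2^{1-j}\}$, and its $L^1$ norm elsewhere is at most $Ce^{-cL^2}$. This set is covered by $O(L)$ intervals of length $\sigma_{j+1}$ in $[0,1]$. Apply Lemma 2, sum over $j<L$, and normalize. ∎

## Proof of Theorem 1: Upper Bound

Put $\sigma=hL$ and $\rho=h^{2\alpha+p/2}$. We first transport $\Pi$ to a standard normal variable $z$, and then to the uniform.

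**a) Randomly offset strata.** Independent offsets are a device from stratified quadrature (Haber, 1969). Let $U_l$, $l\in\Lambda$, be independent and uniform on $Q$. For $x\in h(\mathbb Z^p+U_l)$, use the weight and inverse map
$$
g_{lx}(\theta)=h^{2p}\phi_\sigma(\theta-l)\phi_\sigma(\theta-x),\qquad z=(\theta-x)/\sigma.
$$
Poisson summation gives $\sum_{l,x}g_{lx}\doteq1$ on $[-\frac13,\frac13]^p$. Let $f_l=h^p\phi_\sigma(\cdot-l)\Pi$ and $\mu_l=\int f_l$, so that $\sum_l\mu_l\doteq1$. Stratum $l$ contributes the following density in $z$:
$$
\phi(z)\,h^p\sum_xf_l(x+\sigma z)=\phi(z)\{\mu_l+\varepsilon_l(z)\}.\tag{5}
$$
By Lemma 1, $\varepsilon_l(z)=e_l(U_l+Lz)$, where $e_l$ is deterministic, has period one and mean zero. Moreover, $\|\varepsilon_l\|_{C^\alpha}\lesssim h^{p+\alpha}$. Put $\varepsilon=\sum_l\varepsilon_l$.

Let $H$ denote convolution with $\phi_h$. Up to sign, $(I-H)^df$ is an average of $d$-fold differences of $f$ with $N(0,h^2I)$ steps. Hence
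$$\|(I-H)^df\|_\infty\le Ch^\alpha\|f\|_{C^\alpha}.$$
For fixed $z$, both $\varepsilon(z)$ and $(I-H)^d\varepsilon(z)$ are sums of $n^p$ independent centred terms. Apply Hoeffding's inequality on a grid of mesh $n^{-C}$ in one period, and use Hölder continuity between grid points. We may then fix the offsets so that
$$
\|\varepsilon\|_\infty\lesssim h^{\alpha+p/2},\qquad \|(I-H)^d\varepsilon\|_\infty\lesssim\rho.\tag{6}
$$

**b) Writing the correction as a normal mixture.** We use iterated deconvolution, as in Kruijer et al. (2010). Let
$$G=\sum_{j=0}^{d-1}(I-H)^j\varepsilon,\qquad \delta=\|G\|_\infty\lesssim h^{\alpha+p/2}.$$
Define
$$
q=\phi\cdot H(\delta-G)=\phi\cdot\{\delta-\varepsilon+(I-H)^d\varepsilon\}.\tag{7}
$$
Then $0\le q\le2\delta\phi$. Also $\int q\doteq\delta$, because $HG$ has period $1/L$ and mean zero. With $\tau=h/\sqrt{1+h^2}$,
$$
\phi(z)\phi_h(y-z)=\phi_{\sqrt{1+h^2}}(y)\,\phi_\tau\{z-y/(1+h^2)\}.
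$$
Thus $q$ is a nonnegative mixture of translates of $\phi_\tau$, with negligible mixing mass outside $[-L,L]^p$. Lemma 2 gives a sum $q'=\sum_y\nu_y\phi_\tau(\cdot-y)$ of $\lesssim n^p$ terms with $q'\doteq q$ in $L^1$.

**c) Supplying the correction.** Call $l$ *heavy* if $\mu_l\ge h^p/3$. The heavy strata have total mass at least $1/2$, and each has $\|\varepsilon_l\|_\infty\lesssim h^\alpha\mu_l$. Set
$$\kappa=\sum_y\nu_y\Big/\sum_{\rm heavy}\mu_l\lesssim h^{\alpha+p/2}.$$
The northwest-corner rule for a table with given margins yields $t_{ly}\ge0$, for heavy $l$, such that
$$\sum_yt_{ly}=\kappa,\qquad\sum_l\mu_lt_{ly}=\nu_y.$$
The number of nonzero entries is at most the number of rows plus columns, hence $\lesssim n^p$.

Divert the fraction $t_{ly}$ of each weight $g_{lx}$ to the inverse map $z=y+\tau(\theta-x)/\sigma$. By (5), the density of $z$ becomes
$$
\phi(z)\Big[\sum_l\mu_l+\varepsilon(z)-\kappa\sum_{\rm heavy}\{\mu_l+\varepsilon_l(z)\}\Big]+\sum_{l,y}t_{ly}\phi_\tau(z-y)\Big\{\mu_l+\varepsilon_l\Big(\frac{z-y}\tau\Big)\Big\}.
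$$
Here $\kappa\sum_l\|\varepsilon_l\|_\infty\lesssim\rho$, and the last sum equals $q'$ with relative error $\lesssim h^\alpha$. By (6), (7) and $q\le2\delta\phi$, the whole expression is negligibly close in $L^1$ to $\phi\cdot(1+\zeta)$, where $\|\zeta\|_\infty\lesssim\rho$.

**d) Returning to the form (1).** Split each weight according to the mixture proportions in Lemma 3. Follow its inverse map by the location-scale change that takes $\phi$ to the corresponding normal component. This operation preserves positivity and mass. The resulting density of $\beta$ is therefore negligibly close in $L^1$ to $1_Q(1+\zeta')$, with $\|\zeta'\|_\infty\lesssim\rho$.

Since
$$g_{lx}(\theta)=h^{2p}\phi_{\sqrt2\sigma}(x-l)\,\phi_{\sigma/\sqrt2}\{\theta-(x+l)/2\},$$
the components with $\|x-l\|>\sigma L$ have negligible total weight. Discarding them leaves $\lesssim n^p$ components. Add one more, with weight $\rho^2\exp(-\|\theta\|^2/\sigma^2)$ and map $T(\beta)=h\beta$. Its score is at least $n^{-C}$ on $Q$.

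All weights are now multiples of normal densities with the same covariance. Dividing by their sum cancels the quadratic term and gives logistic weights exactly. The sum is $1+O(\rho^2)$ on the support of $\Pi$. Consequently $\tilde\Pi\ge n^{-C}$ on $Q$, and $\|\tilde\Pi-1_Q(1+\zeta')\|_1\le C\rho^2$. It follows that
$$\int\big(\tilde\Pi^{1/2}-1_Q\big)^2\lesssim\rho^2.$$
For $x\ge n^{-C}$, we have $x-1-\log x\lesssim(\sqrt x-1)^2$. Therefore
$$
\mathrm{Loss}=\int_Q(\tilde\Pi-1-\log\tilde\Pi)+\int_{Q^c}\tilde\Pi\lesssim\rho^2=h^{4\alpha+p}.\qquad∎
$$

## Proof of Theorem 2: Upper Bound

Assume $\alpha\ge2p$. We first build a sampler from nonnegative weight functions $g_k$ that need not sum to one. If its scores sum to $D>0$ on $Q$, its output density is
$$
\Pi(\theta)\sum_kg_k(\theta)\,(1_Q/D)\{T_k^{-1}(\theta)\}.\tag{8}
$$
Step (e) converts this sampler to the form (1).

Say that a function of period one has *degree $N$* if it is uniformly negligibly close to a trigonometric polynomial with frequencies $\|\xi\|_\infty\le N$. Let
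$$\mathcal Mf=h^p\sum_{l\in\Lambda}f(\cdot+l).$$
This operator retains only the frequencies in $n\mathbb Z^p$.

**a) Reserving a small, smooth piece.** Put $\sigma=h^{3/4}$, and define
$$\omega_0(u)=\prod_j(1+2\cosh u_j)^{-1},\qquad \omega_1=\omega_0(\cdot/\sigma),\qquad \omega_2=\omega_0(\cdot/\sigma^2).$$
Both $\omega_0(u)$ and $\omega_0(u)\omega_0(\sigma u)$ are windows. For $\kappa\in[0,1]$, split $\Pi$ into
$$
f_0=(1-\omega_1)\Pi,\qquad f_1=\omega_1(1-\kappa\omega_2)\Pi,\qquad f_2=\kappa\omega_1\omega_2\Pi.
$$
The mass $\mu=\int f_2$ is proportional to $\kappa$ and is at least $c\kappa\sigma^{2p}$. Define
$$
F(\beta)=\sum_{j\in\mathbb Z^p}\big[f_0(\beta+j)+\sigma^pf_1\{\sigma(\beta+j)\}\big],\qquad \int_QF=1-\mu.
$$
The function being periodized is
$$
\{\Pi(u)+\sigma^p\omega_0(u)\Pi(\sigma u)\}-\omega_1(u)\{\Pi(u)+\kappa\sigma^p\omega_0(u)\Pi(\sigma u)\}.
$$
Since $\omega_1$ is negligible outside $[-\frac14,\frac14]^p$, the second bracket may be cut off smoothly inside $[-\frac12,\frac12]^p$. Thus $F\doteq F_1-\Omega F_2$, where $F_1,F_2$ are periodic with $C^\alpha$ norms $\lesssim1$, and $\Omega$ is the periodization of $\omega_1$. The function $\Omega$ is bounded and has degree $n/3$.

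Apply Jackson's theorem to $F_1$ and $F_2$. It shows that $F$ is uniformly within $\lesssim h^\alpha$ of a trigonometric polynomial of degree less than $n$, and within $\lesssim h^{2\alpha}$ of one of degree $n^2$.

In particular, $|\mathcal MF-(1-\mu)|\le L^{C_0}h^\alpha$, with $C_0$ independent of $\kappa$. Choose $\kappa$ so that $\mu=L^{C_0}h^\alpha$, which is possible because $\alpha>3p/2$. Then
$$
0\le1-\mathcal MF\le2\mu.\tag{9}
$$

**b) The main components.** Put $\tau=h^2$ and $\eta=\tau/L^5$, and take independent uniform offsets $U_l\in Q$. For $l\in\Lambda$, $x\in\eta(\mathbb Z^p+U_l)$ and $j\in\mathbb Z^p$, use two maps:

- $T(\beta)=\beta+l+x+j$, with weight $h^p\eta^p\phi_\tau(x)(1-\omega_1)$;
- $T(\beta)=\sigma(\beta+l+x+j)$, with weight $h^p\eta^p\phi_\tau(x)\,\omega_1(1-\kappa\omega_2)$.

Their scores sum to $AF$, where
$$
A=h^p\sum_lA_l,\qquad A_lf=\sum_{x\in\eta(\mathbb Z^p+U_l)}\eta^p\phi_\tau(x)f(\cdot+l+x).
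$$
The mean $\bar A=\mathbb EA$ is the self-adjoint operator $f\mapsto\mathcal M(f*\phi_\tau)$. Let $\Delta_l=A_l-\mathbb EA_l$. The operators $A$, $\Delta_l$ and their adjoints have norm at most $3$ on periodic $L^1$ and $L^\infty$. By Poisson summation, the Fourier multiplier of $\Delta_l$ is negligible for $\|\xi\|_\infty\le L^4n^2$.

Write $AF=\bar F+X$, where $\bar F=\bar AF$ and $X=h^p\sum_l\Delta_lF$. The second approximation in (a) gives
$$
\|\Delta_lF\|_\infty\lesssim h^{2\alpha},\qquad\|X\|_\infty\lesssim h^{2\alpha}.\tag{10}
$$
The Fourier coefficients of $X$ are negligible for $\|\xi\|_\infty\le L^4n^2$. The function $\bar F$ has period $h$ and degree $Ln^2$, and takes values in $[1-2\mu,1]$.

**c) The correcting components.** Let $G$ be the periodization of $\phi_{hL}$, centred at the midpoint of $Q$. It has degree $n$, and $\mathcal MG\doteq1$. Set
$$
u=G\cdot(1-\bar F),\qquad q=\bar F\sum_{j=1}^Lu^j,\qquad D_0=\bar F+q.
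$$
None of these depends on the offsets. Since $0\le u\lesssim h^{\alpha-p}$, we have
$$
\frac1{D_0}\doteq\frac{1-u}{\bar F}=\frac1{\bar F}-G\cdot\Big(\frac1{\bar F}-1\Big).
$$
As $\bar F$ has period $h$, it follows that
$$
\mathcal M(1/D_0)\doteq1,\qquad \int_Qq/D_0\doteq\int_Qu\doteq\mu.\tag{11}
$$
Also $1/\bar F\doteq\sum_{j=0}^L(1-\bar F)^j$. Hence $1/D_0$ and $V=1/D_0^2$ have degree $L^3n^2$.

By (9), each of $\bar F$, $1-\bar F$ and $G$ is a nonnegative mixture of translates of $\phi_\tau$. A product of $m\le2L+1$ such functions is a nonnegative normal mixture with covariance $\tau^2I/m$. Therefore $q$ is a nonnegative mixture of translates of $\phi_{\tau'}$, where $\tau'=\tau/L$.

On $Q$, the function $q$ is negligible farther than $hL^2/2$ from the midpoint. Its mixing measure therefore has negligible mass on the part of $Q$ farther than $hL^2$. Lemma 2 gives
$$q\doteq\sum_y\nu_y\phi_{\tau'}(\cdot-y)\quad\text{on }Q,$$
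with $\lesssim n^p$ centres within $2hL^2$ of the midpoint, and $\sum_y\nu_y\le2\mu$.

Put $\lambda=\sigma^2/L$ and $\gamma=\lambda L^3$. For each centre $y$ and each $x\in\lambda\mathbb Z^p$, add a component with weight and inverse map
$$
\frac{\nu_y}\mu\,\kappa\,\omega_1(\theta)\omega_2(\theta)\,\lambda^p\phi_\gamma(\theta-x),\qquad T^{-1}(\theta)=y+\tau'(\theta-x)/\gamma.
$$
Its score is
$$\nu_y\phi_{\tau'}(\beta-y)\,\mu^{-1}\lambda^pf_2\{x+\gamma(\beta-y)/\tau'\}.$$
By Lemma 1, the lattice sum $\lambda^p\sum_xf_2(x+\cdot)$ equals $\mu$ with relative error $\lesssim\sigma^{2\alpha}=h^{3\alpha/2}$. The correcting scores thus sum to $q+Y$ on $Q$, where
$$
\|Y\|_{L^1(Q)}\lesssim h^{5\alpha/2}\le h^{2\alpha+p},\qquad \|Y\|_\infty\lesssim h^{5\alpha/2-p}\le h^{2\alpha}.\tag{12}
$$
The total score is $D=D_0+X+Y$. It lies in $[1/2,2]$, and we extend it periodically from $Q$.

**d) The output.** By (8), the correcting components produce
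$$
\frac{f_2(\theta)}\mu\sum_y\nu_y\sum_x\lambda^p\phi_\gamma(\theta-x)\,(1_Q/D)\{y+\tau'(\theta-x)/\gamma\}.
$$
Arguments outside $Q$ carry negligible weight. By (10) and (12), replacing $1_Q/D$ with $1/D_0$ changes each inner sum by $\lesssim h^{2\alpha}$.

The inner sum is then a lattice sum of $\phi_{\tau'}(\cdot-y)/D_0$ with spacing $1/(L^4n^2)$. Since $1/D_0$ has degree $L^3n^2$, Poisson summation replaces it by the integral, with negligible error. By (11), these components produce $f_2$ up to an $L^1$ error $\lesssim\mu h^{2\alpha}\lesssim h^{3\alpha}$.

The main components produce
$$f_0(\theta)\,A^*(1/D)(\theta)+f_1(\theta)\,A^*(1/D)(\theta/\sigma).$$
Their $L^1$ distance from $f_0+f_1$ is at most $\int_QF\,|A^*(1/D)-1|$, and $F\lesssim1$. Expand
$$
1/D=1/D_0-VX+r,\qquad|r|\le C(X^2+|Y|).
$$
We bound the resulting terms as follows.

- By (10) and (12), $\|A^*r\|_{L^1(Q)}\lesssim h^{2\alpha+p}$.
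- By the degree bound on $1/D_0$ and (11), $A^*(1/D_0)\doteq\bar A(1/D_0)\doteq1$.
- Since $V$ has degree $L^3n^2$, the Fourier coefficients of $VX$ are negligible for $\|\xi\|_\infty\le Ln^2$. Hence $\bar A(VX)\doteq0$.

Only one term remains:
$$
(A^*-\bar A)(VX)=h^{2p}\sum_{l,l'\in\Lambda}\Delta_l^*(V\Delta_{l'}F).
$$
By (10), each summand is $\lesssim h^{2\alpha}$ in absolute value. The $n^p$ diagonal terms therefore contribute $\lesssim h^{2\alpha+p}$.

An off-diagonal summand depends only on $U_l$ and $U_{l'}$, and has mean zero in either offset given the other. Summands with different unordered pairs $\{l,l'\}$ are thus uncorrelated. At each point, the off-diagonal part has second moment $\lesssim h^{4p}n^{2p}h^{4\alpha}$. Some choice of offsets therefore makes its $L^1(Q)$ norm $\lesssim h^{2\alpha+p}$. This proves $\mathrm{Err}_\theta\lesssim h^{2\alpha+p}$.

**e) Returning to the form (1).** Keep the main components with $\|x\|\le\tau L$ and $\|j\|\le L$. Keep the correcting components with $\|x\|\le\gamma L$. This leaves $\lesssim n^p$ maps.

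Normalize the retained factors $\lambda^p\phi_\gamma(\theta-x)$ to sum to one over $x$, which makes them a logistic family. The normalizer is $\doteq1$ for $\|\theta\|\le\gamma$, and $\omega_2$ is negligible elsewhere. These changes have a negligible total effect on the scores.

Each of $\omega_1,\omega_2$ is one member of a logistic family of size $3^p$. Products of logistic families are logistic. Every weight is therefore of the form $g_k=\sum_ic_{ki}u_i$, with $0\le c_{ki}\le C$, for a single logistic family $(u_i)$ of size $\lesssim1$.

Multiply all $c_{ki}$ by a common factor $n^{-C}$ so that $\sum_kc_{ki}\le1$. This does not change the sampler. Give the map $T_k$ one component of weight $c_{ki}u_i$ for each $i$. Assign the leftover weights $(1-\sum_kc_{ki})u_i$ to the map $\beta\mapsto e^{-L}\beta$, whose scores are negligible. The result has the form (1), with $\lesssim n^p$ components and $\tilde\Pi\ge n^{-C}$ on $Q$. By (4), the output has changed negligibly. ∎

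## Proof of the Lower Bounds in Theorems 1–3

We use random sums of bumps, following Bakhvalov (1959). The new step is to show that a single rule can be accurate for only a fraction $e^{-cN/K}$ of the sums of $N$ bumps.

Let
$$\Pi_0(\theta)=c_0\exp\Big\{-\sum_j\operatorname{dist}(\theta_j,[0,1])^{d+1}\Big\}$$
be a probability density. Fix a nonzero smooth $\chi$ with $0\le\chi\le1$ and compact support in $Q$. For even $n$, put
$$N=n^p,\qquad\delta=n^{-\alpha},\qquad\chi_i(\theta)=\chi(n\theta-i),\quad i\in\{0,\dots,n-1\}^p.$$
Call $\xi\in\{\pm1\}^N$ *balanced* if $\sum_i\xi_i=0$. For such $\xi$,
$$\Pi_\xi=\Pi_0\Big(1+\delta\sum_i\xi_i\chi_i\Big)\in\mathcal F.$$

For a rule, let $Z=\sum_kW_k\Pi_0(\theta_k)$ and
$$P_i=Z^{-1}\sum_kW_k\Pi_0(\theta_k)\chi_i(\theta_k),$$
with $P=0$ if $Z=0$. The vector $P$ is nonnegative, has sum at most one, and has at most $K$ nonzero entries. The total score for $\Pi_\xi$ is $Z(1+\delta P^{\rm T}\xi)$.

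The *profile* of the rule is the function $\Phi=(\min(Z,2),P)$ of $\beta$. We measure the distance between two rules by $\mathbb E\|\Phi-\Phi'\|_1$, where the expectation is over $\beta$.

**Lemma 4.** *There is $\epsilon>0$, depending only on $p$ and $\alpha$, such that the following holds for all $N\ge C$. Suppose a family of $K$-point rules is divided into $J$ classes of diameter at most $\varrho=\epsilon\delta/K$, and*
$$2J(N+1)<\exp\{N/(1024K)\}.$$
*Then for some balanced $\xi$, every rule in the family has $\mathrm{Err}_\beta>\epsilon\delta K^{-1/2}$ and $\mathrm{Err}_\theta>\epsilon\delta K^{-1}$ at $\Pi_\xi$.*

*Proof.* Fix a class and one of the two errors. Say that $\xi$ is *served* if some rule in the class has that error at most the stated threshold. Fix one served $\xi$, if there is one, and a rule $(Z,P)$ serving it. Let a rule $(Z',P')$ in the class serve $\xi'$. We claim that
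$$
\mathbb E|P^{\rm T}(\xi'-\xi)|\le C\sqrt{\epsilon/K}.\tag{13}
$$

**a) The case of $\mathrm{Err}_\beta$.** The total score has mean at most one, so
$$\mathbb E|Z(1+\delta P^{\rm T}\xi)-1|\le2\epsilon\delta K^{-1/2}.$$
Since $\delta\le1/2$, replacing $Z$ by $\min(Z,2)$ does not increase the left side. Thus $\min(Z,2)$ is within $4\epsilon\delta K^{-1/2}$ of $(1+\delta P^{\rm T}\xi)^{-1}$ in mean. The same holds for the primed rule. Subtracting, and using that the profiles are within $\varrho$, gives (13).

**b) The case of $\mathrm{Err}_\theta$.** Put
$$G=\frac{1+\delta P^{\rm T}\xi'}{1+\delta P^{\rm T}\xi}.$$
The test function $\Pi_{\xi'}/\Pi_\xi-1$, set to zero at the failure symbol, is bounded by $4\delta$ in absolute value. Its mean is zero under $\Pi_\xi$, and is $\mathbb EG-1$ under the first rule's output. Hence $\mathbb EG-1\le8\epsilon\delta^2/K$.

Exchange the roles of the two rules, and then replace $P'$ by $P$ at a cost $C\delta\varrho$. This gives $\mathbb E(1/G)-1\le C\epsilon\delta^2/K$. Adding the two bounds,
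$$
\tfrac49\delta^2\,\mathbb E\{P^{\rm T}(\xi'-\xi)\}^2\le\mathbb E(G+1/G-2)\le C\epsilon\delta^2/K,
$$
which implies (13).

**c) Counting.** In both cases, (3) and (4) show that the first rule, applied to $\Pi_0$, has output within $3\delta$ of $\Pi_0$. Let $c_1=c_0\int\chi$. The bumps have disjoint supports, so
$$\sum_i|\mathbb EP_i-c_1/N|\le6\delta.$$
For large $N$, there is therefore a set $I$ of at least $N/2$ indices with $c_1/(2N)\le\mathbb EP_i\le2c_1/N$.

Now let $\xi'$ be uniform on $\{\pm1\}^N$, and condition on its coordinates outside $I$. By symmetry, Khintchine's inequality and the sparsity of $P$, the left side of (13) has conditional mean at least
$$
\frac1{\sqrt2}\,\mathbb E\Big(\sum_{i\in I}P_i^2\Big)^{1/2}\ge\frac1{\sqrt{2K}}\sum_{i\in I}\mathbb EP_i\ge\frac{c_1}{4\sqrt{2K}}.
$$
Changing one sign in $I$ changes that left side by at most $4c_1/N$. By the bounded differences inequality, the probability that it is at most $c_1/(8\sqrt{2K})$ is no more than $\exp\{-N/(1024K)\}$.

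For small $\epsilon$, this bounds the fraction of sign vectors satisfying (13). Sum over the $J$ classes and the two errors. Balanced vectors make up a fraction at least $1/(N+1)$, so one of them is never served. ∎

For Theorem 3(a), take singleton classes and $N$ of order $CK(B+\log K)$. Lemma 4 and (3) give the three bounds.

For Theorems 1 and 2, we must also handle unrestricted real parameters. We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995): $s\ge v$ polynomials of degree at most $d'$ in $v$ variables realize at most $(8ed's/v)^v$ sign patterns in $\{-,0,+\}^s$.

**Lemma 5.** *For $0<\varrho\le1/2$, the rules in $\Psi_K$ can be divided into at most $\exp\{CK\log(KN/\varrho)\}$ classes of diameter at most $\varrho$.*

*Proof.* We may assume all $b_k>0$, by deleting null components and splitting another into identical copies. Put $\ell_k(\theta)=a_k^{\rm T}\theta+\log b_k$ and $\lambda_k=\sum_j\log s_{k,j}$. Treat $(s_k,m_k,a_k,\log b_k,\lambda_k)_{k\le K}$ as $v=K(3p+2)$ free variables. For fixed $\beta$, the point $\theta_k=T_k(\beta)$ is linear in these variables. Its log score for $\Pi_0$ is
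$$
y_k=\lambda_k+\log\Pi_0(\theta_k)+\ell_k(\theta_k)-\log\sum_{k'}e^{\ell_{k'}(\theta_k)}.
$$

Let $t=\lceil C_1Kn/\varrho\rceil$, with $C_1$ large. To *locate* a number is to compare it with every $i/t$, for integers $|i|\le t^2$.

First locate all coordinates of the $\theta_k$ and all differences $\ell_{k'}(\theta_k)-\ell_{k''}(\theta_k)$. For each $k$, the outcome determines:

- the polynomial piece of $\log\Pi_0$ that applies at $\theta_k$;
- the vector $\{\chi_i(\theta_k)\}_i$, within $Cn/t$ in $\ell^1$;
- an index $k^*$ maximizing $\ell_{k'}(\theta_k)$ over $k'$;
- the number $\log\sum_{k'}e^{\ell_{k'}(\theta_k)-\ell_{k^*}(\theta_k)}$, within $1/t+Ke^{-t}\le2/t$.

Thus $y_k$ is within $2/t$ of a polynomial $\tilde y_k$ of degree at most $d+1$, which is determined by this outcome.

Next locate all $\tilde y_k$ and $\tilde y_k-\tilde y_{k'}$. This determines $\min(Z,2)$ and the vector of selection probabilities within $C/t$ in $\ell^1$. Two rules with the same outcomes in both rounds therefore satisfy $\|\Phi(\beta)-\Phi'(\beta)\|_1\le\varrho/4$. By Warren's theorem applied to each round, any $m$ values of $\beta$ give at most $(CmK^3t^2)^{2v}$ joint outcomes.

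We finish with the sampling argument of Dudley (1978). Suppose $J\ge2$ rules are pairwise more than $\varrho/2$ apart. Profiles differ pointwise by at most $4$, so each pair differs by more than $\varrho/4$ with probability at least $\varrho/16$. By a union bound, some $m=\lceil32\varrho^{-1}\log J\rceil$ values of $\beta$ separate all pairs. Hence
$$J\le(CK^3t^2\varrho^{-1}\log J)^{2v},$$
which gives $\log J\le CK\log(KN/\varrho)$. The balls of radius $\varrho/2$ around a maximal separated set supply the classes. ∎

With $\varrho=\epsilon\delta/K$, Lemma 5 gives $\log J\le CK\log(KN)$. Lemma 4 then applies for some $N$ of order $K^2\log K$, with a sufficiently large constant. Since $\delta=N^{-\alpha/p}$, this and (3) prove the lower bounds in Theorems 1 and 2. ∎

## Proof of Theorem 3(b)

In both constructions, a component is described by $O(1)$ numbers of size at most $e^{CL}$. These are the scale and shift of its map, the multiplier of its weight, and either the centre of a normal density or an index in the family $(u_i)$. One further vector records the mode.

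For the truncated target, the scores on $Q$ are Hölder continuous in the real numbers on this list, locally with constants at most $e^{CL}$. In the first construction, this uses that the unnormalized weights sum to at least $1/2$ on $[-\frac13,\frac13]^p$.

Round these numbers down to multiples of $e^{-L^2}$, and recompute the normalization or the leftover weights. The scores change negligibly. Since $\tilde\Pi\ge n^{-C}$ on $Q$, so do the three errors. The rounded description has $\lesssim n^p$ bits. ∎

## Proof of Corollary 1

Let $Y=\Pi(\theta)/q(\theta)$ for $\theta\sim q$. Let $\bar Y$ be the mean of $K$ independent copies, and put $e_K=\mathbb E(1-\bar Y)_+$. Since $\mathbb EY\le1$, we have $\mathbb E|\bar Y-1|\le2e_K$ and $1-\mathbb EY\le e_K$. With primes denoting independent copies, symmetrization and Khintchine's inequality give
$$
4e_K\ge\mathbb E|\bar Y-\bar Y'|\ge\frac{\mathbb E|Y-Y'|}{\sqrt{2K}}\ge\frac{\mathbb E|Y-\mathbb EY|}{\sqrt{2K}}\ge\frac{e_1-e_K}{\sqrt{2K}}.
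$$
Thus $e_K\ge e_1/(1+4\sqrt{2K})$. Theorem 3(a), applied to one-point rules, supplies a target with $e_1\ge cB^{-\alpha/p}$ for every proposal in the family. ∎
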